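\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Ghost delays and nowhere smooth transfer entropy in linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A delayed coupling can leave a cusp, i.e., a jump in some derivative, in the transfer entropy regarded as a function of the prediction horizon. We ask where the cusps are when there are several delays. For every stable linear Langevin network with finitely many discrete delays, we prove a dichotomy for the transfer entropy from the rest of the network to one noisy component: either it is piecewise analytic, or it has cusps at arbitrarily short horizons. An algebraic property of the power spectrum decides between the two cases. In a bivariate model with two incommensurate delays and any rational noise correlation $0<|\rho|<1$, the cusps are dense up to the longer delay, and dense at all horizons if there is feedback. The main tool is a gap theorem: the spectrum of a quotient of trigonometric polynomials, with denominator bounded away from zero, is either locally finite or dense in the real line.
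\end{abstract}

\maketitle

\section{Introduction}

A signal often reaches its target along several paths, each with its own travel time. Recovering these times from recorded fluctuations is a basic problem in the study of neural, biochemical and engineered networks. One approach is to follow the transfer entropy (TE)~\cite{S2000}, or its Gaussian equivalent, the Granger causality~\cite{G1982,BBS2009}, as a function of a lag or of the prediction horizon, and to read the delays from the features of the curve~\cite{W2013}. This can be misleading~\cite{DGI2022}, so one would like to know which features a solvable model really produces.

Barnett and Seth~\cite{BS2017} introduced such a model in continuous time, with two variables and one delay $\tau$. Rosinberg, Tarjus and Munakata~\cite{RTM2018} showed that with correlated noises its TE involves a nontrivial Wiener-Hopf factorization, which they solved by rational approximation. Their numerical results suggested that the causal factor has a cusp at time $\tau$, and they proposed the case of several delays for further study.

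This leads to a simple question: with several delays, where are the cusps of the TE? For the response functions of the full system the answer is classical~\cite{BC1963}. Singularities travel forward in time and occur only at sums of delays. We show that the TE behaves quite differently. Conditioning on the past of the target also subtracts delays from one another, and this can create ``ghost delays'' at infinitely many integer combinations in a bounded interval. Our main result is that if the TE is free of cusps on some interval $(0,\epsilon)$, however short, then the power spectrum has a finite algebraic factorization and the TE is piecewise analytic at all horizons.

The closest earlier results concern factorization. It is known that the causal factor of a positive trigonometric polynomial has its frequencies in a bounded part of the group generated by the original ones~\cite{L1964,BKS2002}. In several variables such factors are usually infinite series~\cite{W1954,HL1958}, and Ref.~\cite{GW2004} characterizes the existence of a stable polynomial factor in two variables. In the random-walk case, where no cancellations occur, the frequencies can be read off from the ladder heights~\cite{F1971}. The difficulty here is that the terms have both signs and can cancel. We control the cancellations by a gap theorem which, to our knowledge, is new. Its proof uses Bernstein's dimension count for holonomic systems~\cite{B1972,Z1990}. A dichotomy of a similar flavor, under different hypotheses, is known for diffraction spectra~\cite{LO2017}.

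Section~\ref{Sec:Setup} defines the models. In Sec.~\ref{Sec:General} we factorize the spectrum at high frequency, prove the dichotomy (Theorem~\ref{Th1}), and give a sufficient condition for the cusps to be dense (Theorem~\ref{Th2}). Section~\ref{Sec:Biv} treats the model of Refs.~\cite{BS2017,RTM2018} with several delays (Theorems~\ref{Th3} and~\ref{Th4}), and Sec.~\ref{Sec:Sum} summarizes. The gap theorem is proved in the Appendix.

\section{Setup}
\label{Sec:Setup}

\subsection{Class of models}

We study the stationary solution of
\begin{align}
\label{EqDyn}
\dot{\bf X}(t)=-\sum_\alpha{\bf A}_\alpha{\bf X}(t-\tau_\alpha)+{\boldsymbol\xi}(t)\, ,
\end{align}
where ${\bf X}$ has $n\ge2$ real components and there are finitely many delays $\tau_\alpha\ge0$. The smallest positive one is denoted by $\tau_{\min}$. The Gaussian white noises have a positive semidefinite covariance matrix $2{\bf D}$, with $2D_{11}=1$. In the Laplace variable $s=-i\omega$, the response matrix and the characteristic function are
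\begin{align}
{\bf H}(s)=\Big(s{\bf I}+\sum_\alpha{\bf A}_\alpha e^{-s\tau_\alpha}\Big)^{-1}\, ,\qquad \Delta(s)=\det{\bf H}(s)^{-1}\, .
\end{align}
Stability is assumed throughout: $\Delta(s)\ne0$ for $\Real s\ge0$. If ${\bf r}(s)$ is the first row of $\Delta(s){\bf H}(s)$, the power spectrum of $X_1$ is
\begin{align}
\label{EqS}
S_{11}=\frac{N(s)}{\Delta(s)\Delta(-s)}\, ,\qquad N(s)={\bf r}(s)\,2{\bf D}\,{\bf r}(-s)^T\, .
\end{align}

Let $\Lambda\subset\mathbb R$ be the additive group generated by the delays, and let $\Sigma$ be the set of their finite sums, including $0$. A set is {\it locally finite} if it has finitely many points in every bounded interval. The set $\Sigma$ always has this property, whereas $\Lambda$ has it only if the delays are commensurate.

\subsection{Transfer entropy and its cusps}

The finite-horizon TE from $(X_2,\dots,X_n)$ to $X_1$ compares the mean-square errors $\sigma'(h)$ and $\sigma(h)$ made in predicting $X_1(t+h)$ from the whole past of $X_1$ and of ${\bf X}$, respectively~\cite{BS2017,RTM2018}:
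\begin{align}
\label{EqT}
T(h)=\frac12\ln\frac{\sigma'(h)}{\sigma(h)}\, ,\qquad
\sigma(h)=\int_0^h dt\,[{\bf H}(t)2{\bf D}{\bf H}(t)^T]_{11}\, ,\qquad
\sigma'(h)=\int_0^h dt\,g(t)^2\, .
\end{align}
The prime is not a derivative. The function $g$, called $H'_{11}$ in Ref.~\cite{RTM2018}, is the inverse Laplace transform of the causal minimum-phase (outer) factor $G$ of the spectrum, $S_{11}=G(s)G(-s)$~\cite{DM1976}. By the method of steps, $\sigma$ is real analytic outside $\Sigma$. It is positive for $h>0$.

We say that a function has a {\it cusp of order} $j$ at $h_0>0$ if it is $C^{j-1}$ near $h_0$ and its $j$th derivative has different finite limits on the two sides. A function whose cusps are dense in an interval is $C^\infty$ on no subinterval. This is what we mean by nowhere smooth.

\section{Linear networks with several delayed couplings}
\label{Sec:General}

\subsection{Wiener-Hopf factorization at high frequency}

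Write $x^\lambda$ for $e^{-\lambda s}$ and treat it as a symbol independent of $s$, with $x^\lambda x^\mu=x^{\lambda+\mu}$. We work in the ring of series
\begin{align}
F=\sum_{j\ge j_0}\sum_{\lambda\in\Lambda}F_{j\lambda}\,s^{-j}x^\lambda=\sum_{\lambda\in\Lambda}F_\lambda(s)\,x^\lambda
\end{align}
that have finitely many terms for each $j$ and satisfy $\sum|F_{j\lambda}|R^{-j}<\infty$ for some $R$. We write $F=O(1/s)$ if only $j\ge1$ occurs. In that case $e^F$, $\ln(1+F)$ and $(1+F)^{-1}$ belong to the ring.

The support $\supp F$ is the set of exponents $\lambda$ with $F_\lambda\not\equiv0$. We decompose $F=F_-+F_0+F_+$ according to the sign of $\lambda$, and denote by $\tilde F$ the image of $F$ under $s\to-s$, $x^\lambda\to x^{-\lambda}$. If the support is bounded, setting $x^\lambda=e^{-\lambda s}$ gives a function $F(s)$ that is analytic for large $|s|$. If the support is contained in $[0,\infty)$, the same holds for large $|s|$ in the right half-plane.

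From the definitions, $\Delta=s^n[1+O(1/s)]$ and $N=\tilde N=(-s^2)^{n-1}(1+f)$ with $f=O(1/s)$. Set
\begin{align}
\label{EqB}
\ell=\ln(1+f)\, ,\qquad B=e^{\ell_+}\, ,\qquad M=(-s^2)^{n-1}e^{\ell_0}\, ,\qquad\mbox{so that}\quad N=MB\tilde B\, .
\end{align}
Let $L$ be the largest exponent of $N$. Since $B=NM^{-1}e^{-\ell_-}$, we have
\begin{align}
\label{EqSuppB}
\supp B\subset[0,L]\, ,\qquad B_0=1\, .
\end{align}
Equation~(\ref{EqB}) only makes sense at high frequency. Nevertheless, it captures all the exponentials in the true factor.

\begin{lemma}
\label{Lem1}
One has $G=UB/\Delta$, where $U=s^{n-1}[1+O(1/s)]$ is a convergent Laurent series in $s$ alone.
\end{lemma}

\pf
The function $N$ is nonnegative on the imaginary axis and behaves like $(-s^2)^{n-1}$ in every vertical strip. Its zeros on the axis are thus finite in number and of even order. Let $P$ be the real monic polynomial with these zeros and half their orders, and let $k$ be its degree. Then
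\[
K(s)=\frac{N(s)(1-s^2)^{k-n+1}}{P(s)P(-s)}
\]
is even and positive on the axis. In some strip $|\Real s|\le\delta<1$ it is analytic and zero-free, and $K-1$ decays at least as $1/|s|$. Cauchy's formula gives $\ln K(s)=\psi(s)+\psi(-s)$ inside the strip, where
\[
\psi(s)=\frac1{2\pi i}\int_{-\delta-i\infty}^{-\delta+i\infty}d\zeta\,\frac{\ln K(\zeta)}{s-\zeta}\, .
\]
This function is analytic for $\Real s>-\delta$. It tends to $0$ as $|s|\to\infty$ in $\Real s\ge0$, because $\ln K$ is square integrable on the line of integration.

Hence $E(s)=P(s)(1+s)^{n-1-k}e^{\psi(s)}$ satisfies $E(s)E(-s)=N(s)$, has no zeros for $\Real s>0$, and is asymptotic to $s^{n-1}$ in $\Real s\ge0$. It follows that $G=E/\Delta$, and that $E(s)=N(s)/E(-s)$ continues $E$ to an entire function.

The quotient $U=E/B$ is meromorphic for large $|s|$ and obeys $U(s)U(-s)=M(s)$. For $\Real s\ge0$ we have $B\to1$, so that $U\sim s^{n-1}$. For $\Real s\le0$ we have $U(s)=M(s)/U(-s)\sim s^{n-1}$ as well. Thus $U/s^{n-1}$ has a removable singularity at infinity, with value $1$.
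\epf

In particular $G$ belongs to our ring. Since $\supp(1/\Delta)\subset\Sigma$,
\begin{align}
\label{EqSuppG}
\supp G\subset\supp B+\Sigma\, ,\qquad G_\lambda=UB_\lambda/\Delta_0\quad\mbox{for }0\le\lambda<\tau_{\min}\, .
\end{align}
Inverting the Laplace transform term by term gives the exact expansion
\begin{align}
\label{Eqg}
g(t)=\sum_{j\ge1}\sum_{\lambda\ge0}G_{j\lambda}\frac{(t-\lambda)^{j-1}}{(j-1)!}\,\Theta(t-\lambda)\, ,
\end{align}
which converges uniformly on bounded intervals. The only term with $j=1$ is $\Theta(t)$, so $g$ is continuous for $t>0$ and $g(0^+)=1$.

\begin{lemma}
\label{Lem2}
Let $\lambda>0$ belong to $\supp G$, and let $j$ be the smallest index with $G_{j\lambda}\ne0$. Then $g$ has a cusp of order $j-1$ at $\lambda$. If $\lambda\notin\Sigma$ and $g(\lambda)\ne0$, then $T$ has a cusp of order $j$ there. If $\supp G$ is dense in an interval, so are the cusps of $T$.
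\end{lemma}

\pf
The terms of Eq.~(\ref{Eqg}) with index larger than $j$ add up to a $C^{j-1}$ function. The other terms are finite in number, and exactly one of them is singular at $\lambda$. So the $(j-1)$th derivative of $g$ jumps by $G_{j\lambda}$. By Eq.~(\ref{EqT}), if $\lambda\notin\Sigma$, the $j$th derivative of $T$ jumps by $g(\lambda)G_{j\lambda}/\sigma'(\lambda)$.

If $\supp G$ is dense in an interval, $g$ cannot vanish identically on a subinterval. The points outside $\Sigma$ where $g\ne0$ then form a dense open subset, which proves the last claim.
\epf

\subsection{Piecewise analyticity or accumulation of cusps}

It remains to find out which exponents survive the cancellations in Eq.~(\ref{EqB}). The following fact is a consequence of the gap theorem and is proved in the Appendix.

\begin{lemma}
\label{Lem3}
Let $F_1$ and $F_2$ be series of finite support, with $F_2=\pm s^k[1+O(1/s)]$. Then $\supp(F_1/F_2)$ is either locally finite or dense in $\mathbb R$.
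\end{lemma}

We say that $N$ {\it splits} if
\begin{align}
\label{EqSplit}
N=\mu(s)\,C\tilde C\, ,\qquad C=1+\sum_{\lambda>0}C_\lambda(s)x^\lambda\, ,
\end{align}
where the sum is finite and the $C_\lambda$ are algebraic functions that are analytic and vanish at $s=\infty$. Once a basis of $\Lambda$ is chosen, $N$ is a Laurent polynomial in finitely many variables, and splitting is tested by factoring it over the algebraic closure $\overline{\mathbb C(s)}$.

\begin{theorem}
\label{Th1}
For every stable system~(\ref{EqDyn}), the following are equivalent:

(i) $N$ splits;

(ii) $\supp B$ is finite;

(iii) $T$ is real analytic on $(0,\infty)$ outside a locally finite set;

(iv) $T$ has no cusp in $(0,\epsilon)$ for some $\epsilon>0$.

\noindent
They hold if the exponents of $N$ are commensurate. When they fail, the cusps of $T$ accumulate at $h=0$.
\end{theorem}

\pf
(i)$\Rightarrow$(ii). Taking logarithms in Eq.~(\ref{EqSplit}) gives $\ln C=\ell_+$, so that $B=C$.

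(ii)$\Rightarrow$(i). The Laurent polynomial $B$ divides $N$ over a field extension of $\overline{\mathbb C(s)}$. Polynomials that are irreducible over an algebraically closed field remain so over any extension. Hence $B$ is a scalar multiple of a Laurent polynomial with coefficients in $\overline{\mathbb C(s)}$, and $B_0=1$ forces the scalar to lie in that field too.

(ii)$\Rightarrow$(iii). By Eq.~(\ref{EqSuppG}), $\supp G$ is locally finite. Each exponent contributes to Eq.~(\ref{Eqg}) an entire function multiplied by $\Theta(t-\lambda)$. So $T$ is analytic outside $\supp G\cup\Sigma$.

(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(ii). Decrease $\epsilon$ so that $\epsilon<\tau_{\min}$ and $g>0$ on $(0,\epsilon)$. By Lemma~\ref{Lem2} and Eq.~(\ref{EqSuppG}), $B-1$ is supported in $[\epsilon,\infty)$. The same then holds for $\ell_+=\ln B$. Let $\vartheta$ be the derivation defined by $\vartheta x^\lambda=\lambda x^\lambda$ and $\vartheta s=0$. The quotient
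\[
\frac{\vartheta N}{N}=\sum_\lambda\lambda\,\ell_\lambda(s)\,x^\lambda
\]
has no exponent in $(0,\epsilon)$, so its support is locally finite by Lemma~\ref{Lem3}. Thus $\ell_+$ has finitely many exponents in $(0,L]$. By Eq.~(\ref{EqSuppB}), every exponent of $B=e^{\ell_+}$ is a sum of at most $L/\epsilon$ of them, and $\supp B$ is finite.

Finally, $\supp B$ lies in $[0,L]$ and in the group generated by $\supp N$. It is therefore finite when this group is cyclic.
\epf

\subsection{Dense cusps and the spectral TE}

The accumulation at $h=0$ can be strengthened to density under a condition that involves the spectral version of the TE~\cite{G1982,RTM2018}. Separate the noise acting on the target from the rest by writing
\begin{align}
2{\bf D}={\bf v}{\bf v}^T+\kappa\,{\bf D}_\perp\, ,
\end{align}
where $v_1=1$, $\kappa>0$, and ${\bf D}_\perp$ is positive semidefinite with vanishing first row and column. Then
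\begin{align}
N=Q\tilde Q+\kappa V\, ,\qquad Q={\bf r}\,{\bf v}\, ,\qquad V={\bf r}\,{\bf D}_\perp\tilde{\bf r}^T\, ,
\end{align}
and the spectral TE is $\frac12\ln(1+\kappa W)$ with $W=V/(Q\tilde Q)$.

\begin{theorem}
\label{Th2}
Fix the couplings, the delays, ${\bf v}$ and ${\bf D}_\perp$. Suppose that $V$ is not in the ideal generated by $Q$ and $\tilde Q$ in the ring of Laurent polynomials $\mathbb C(s)[\Lambda]$. Then, for all but countably many $\kappa>0$, the cusps of $T$ are dense in $(0,\tau_{\min})$.
\end{theorem}

The hypothesis holds, for instance, if for infinitely many values of $s$ the Laurent polynomials $Q$ and $\tilde Q$ have a common zero at which $V\neq0$.

\medskip
\pf
Note that $Q=s^{n-1}[1+O(1/s)]$ and $\supp Q\subset\Sigma$. The identities
\[
QW_+=V/\tilde Q-Q(W_0+W_-)\, ,\qquad \tilde Q(W_0+W_-)=V/Q-\tilde QW_+
\]
show that both left-hand sides have bounded support. If $\supp W$ were locally finite, both would have finite support, and
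\[
V=\tilde Q\,[QW_+]+Q\,[\tilde Q(W_0+W_-)]
\]
would put $V$ in the ideal over the field of Laurent series in $1/s$. Such a representation solves a finite linear system with coefficients in $\mathbb C(s)$, so one would also exist over $\mathbb C(s)$. This is excluded, and Lemma~\ref{Lem3} shows that $\supp W$ is dense.

Each $B_{j\lambda}$ is a polynomial in $\kappa$, and Eq.~(\ref{EqB}) gives
\[
B=\frac{Q}{Q_0}\,\big[1+\kappa W_++O(\kappa^2)\big]\, .
\]
For $\lambda\in\supp W\cap(0,\tau_{\min})$, the coefficient of $\kappa$ in $B_\lambda$ is $W_\lambda\not\equiv0$. Hence $B_\lambda\equiv0$ for at most finitely many $\kappa$. We discard these values for each such $\lambda$ and apply Eq.~(\ref{EqSuppG}) and Lemma~\ref{Lem2}.
\epf

\section{Bivariate illustration}
\label{Sec:Biv}

We now give the model of Refs.~\cite{BS2017,RTM2018} several transmission paths:
\begin{align}
\label{EqBiv}
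\dot X_1(t)&=-aX_1(t)+\sum_{i=1}^mc_iX_2(t-\tau_i)+\xi_1(t)\, ,\nonumber\\
\dot X_2(t)&=-bX_2(t)+d\,X_1(t)+\xi_2(t)\, .
\end{align}
Here $\tau_1>\dots>\tau_m>0$, all $c_i$ are nonzero, and the noises have unit intensity and correlation coefficient $\rho$. Without feedback ($d=0$), stability just means $a,b>0$. With $p=\sum_ic_ix^{\tau_i}$ one finds $\Delta=(s+a)(s+b)-d\,p$ and
\begin{align}
N&=b^2-s^2+p\tilde p+\rho\,[(b-s)p+(b+s)\tilde p]\, ,\nonumber\\
\label{Eqf}
f&=\frac{\rho(p-\tilde p)}{s}-\frac{b^2+p\tilde p+\rho b(p+\tilde p)}{s^2}\, .
\end{align}
Thus $B=1+\rho p/s+O(1/s^2)$, and the coefficient of $s^{-2}$ in $G$ is $\rho p$ plus a constant. By Eq.~(\ref{Eqg}),
\begin{align}
\label{EqJump}
\dot g(\tau_i^+)-\dot g(\tau_i^-)=\rho c_i\, .
\end{align}
For $m=1$ this proves the existence of the cusp seen numerically in Ref.~\cite{RTM2018} and gives its size.

\subsection{Influence of the delays and of $\rho$}

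\begin{theorem}
\label{Th3}
For a stable system~(\ref{EqBiv}), the conditions of Theorem~\ref{Th1} hold if and only if at least one of the following is true:

(a) the delays are commensurate;

(b) $\rho=0$ and the differences $\tau_i-\tau_k$ are commensurate;

(c) $\rho=\pm1$.

\noindent
In all other cases the cusps of $T$ accumulate at $h=0$.
\end{theorem}

\pf
In cases (a) and (b) the exponents of $N$ are commensurate. In case (c), $N=(b+s+\rho p)(b-s+\rho\tilde p)$ splits.

For the converse, suppose that $\supp B$ is finite. Given an additive map $\phi:\Lambda\to\mathbb R$, let $\deg F=\max\phi(\supp F)$. This degree is additive under products of series of finite support, so that
\begin{align}
\label{EqDeg}
\deg N=\deg B+\deg\tilde B\, .
\end{align}
If a finite set ${\cal P}\subset\Lambda$ generates a group of rank at least $2$, we can choose $\phi$ with $\max_{\cal P}\phi=1$ and $\min_{\cal P}\phi=-1$. Indeed, $\max_{\cal P}\phi+\min_{\cal P}\phi$ is odd and continuous on the connected set of nonzero additive maps on that group. It therefore has a zero, which we rescale and extend to $\Lambda$.

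Let $0<|\rho|<1$ and let the delays be incommensurate. Take ${\cal P}=\{\tau_i\}$, so that $\deg p=\deg\tilde p=1$ and $\deg N\le2$. Write $B=1+\rho p/s+q/s^2+\dots$. The first-order term shows that $\deg B\ge1$ and $\deg\tilde B\ge1$, and by Eq.~(\ref{EqDeg}) both degrees equal $1$. The coefficient of $s^{-2}$ in $1+f=e^{\ell_0}B\tilde B$ gives
\[
(1-\rho^2)\,p\tilde p=\mbox{const}-\rho b(p+\tilde p)-q-\tilde q\, .
\]
The left-hand side has degree $2$ and the right-hand side has degree at most $1$, which is a contradiction.

Let $\rho=0$ and let the differences be incommensurate. An additive map that vanishes on $\supp(p\tilde p)$ has $\deg p+\deg\tilde p=0$, so it vanishes on all the differences. Hence ${\cal P}=\supp(p\tilde p)_+$ generates a group of rank at least $2$. For the corresponding $\phi$ we have $\deg N=1$. But $B=1-(p\tilde p)_+/s^2+\dots$ gives $\deg B\ge1$ and $\deg\tilde B\ge1$, which contradicts Eq.~(\ref{EqDeg}).
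\epf

\subsection{A nowhere smooth TE}

The mechanism is easiest to see when $\rho=d=0$ and all the $c_i$ have the same sign. Then $f=-(b^2+p\tilde p)/s^2$, and the numerator is proportional to the generating function of a symmetric random walk with steps $\tau_i-\tau_k$. By the Baxter-Spitzer identity (Ref.~\cite{F1971}, Sec.~XVIII.3), $1-B$ is the generating function of the time and position of its first entry into $(0,\infty)$, and nothing cancels.

Every $\lambda\in(0,L]$ in the group generated by the steps is a possible entry point. To see this, write $\lambda-L$ as a sum of steps, take the negative ones first, and finish with the step $L=\tau_1-\tau_m$. Since $\supp G=\supp B$ for $d=0$, the TE is nowhere smooth on $(0,\tau_1-\tau_m)$ whenever the differences are incommensurate. This requires at least three delays.

With correlated noises two delays are enough. The terms of $f$ then have both signs, and we replace positivity by an arithmetic argument.

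\begin{theorem}
\label{Th4}
Consider a stable system~(\ref{EqBiv}) with $m\ge2$ delays that are linearly independent over $\mathbb Q$. Let $0<|\rho|<1$, and suppose that $\rho^2/(1-\rho^2)$ is not an algebraic integer.

(a) If $d=0$, the cusps of $T$ are dense in $(0,\tau_1)$, and $T$ is real analytic on $(\tau_1,\infty)$.

(b) If $d\ne0$, the cusps of $T$ are dense in $(0,\infty)$.
\end{theorem}

The arithmetic condition excludes only countably many values of $\rho$. It excludes no rational value $\rho=k/l$: in lowest terms, $k^2/(l^2-k^2)$ is a reduced fraction with denominator at least $3$.

\medskip
\pf
Define an additive map by $\phi(\tau_1)=1$, $\phi(\tau_2)=-1$ and $\phi(\tau_i)=0$ for $i>2$. Give $s^{-j}x^\lambda$ the weight $j-\phi(\lambda)$. All terms of $f$ in Eq.~(\ref{Eqf}) have nonnegative weight. On series with this property, taking the part of weight zero commutes with products, $\exp$, $\ln$, and the decomposition by the sign of $\lambda$. Put
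\[
y=-\frac{\rho c_1x^{\tau_1}}{s}\, ,\qquad z=\frac{\rho c_2x^{-\tau_2}}{s}\, ,\qquad\eta=\frac{1-\rho^2}{\rho^2}\, .
\]
The part of weight zero of $1+f=e^{\ell_0}B\tilde B$ reads
\begin{align}
\label{EqFace}
(1-y)(1-z)+\eta yz=\Big(1+\sum_{i\tau_1>k\tau_2}\beta_{ik}y^iz^k\Big)\Big(1+\sum_{i\tau_1<k\tau_2}\beta_{ik}y^iz^k\Big)\, ,
\end{align}
where $i,k\ge0$ and the first factor comes from $B$. Each nonconstant monomial belongs to exactly one of the two factors. By induction on $i+k$, the $\beta_{ik}$ are therefore polynomials in $\eta$ with integer coefficients.

The logarithm of the left-hand side of Eq.~(\ref{EqFace}) is $\ln(1-y)+\ln(1-z)+\eta\sum_{i,k\ge1}y^iz^k+O(\eta^2)$. So the first factor equals
\[
(1-y)\Big(1+\eta\sum_{i,k\ge1,\ i\tau_1>k\tau_2}y^iz^k\Big)+O(\eta^2)\, .
\]
For $k\ge1$, let $i$ be the integer such that $\lambda_k=i\tau_1-k\tau_2\in(0,\tau_1)$. The last sum contains $y^iz^k$ but not $y^{i-1}z^k$. Hence
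\[
\beta_{ik}=\eta\,(1+n_1\eta+\dots+n_l\eta^l)
\]
with integers $n_1,\dots,n_l$. If this vanished, $1/\eta$ would be an algebraic integer. Thus $\beta_{ik}\ne0$. The points $\lambda_k$ are dense in $(0,\tau_1)$ because $\tau_2/\tau_1$ is irrational.

With $\Delta_0=(s+a)(s+b)$, Lemma~\ref{Lem1} gives
\[
sG=\frac{sU}{\Delta_0}\sum_{\nu\ge0}B\,\Big(\frac{d\,p}{\Delta_0}\Big)^\nu\, .
\]
The prefactor is $1$ plus terms of positive weight. The terms of $d\,p/\Delta_0$ have weight at least $1$, with equality only for $d\,c_1x^{\tau_1}/s^2$. Fix an integer $q\ge0$ and consider the exponent $\lambda_k+q\tau_1$. Since $\supp B\subset[0,\tau_1]$, only the terms with $\nu\ge q$ contribute to it. The contribution of weight $q$ is then exactly
\[
\beta_{ik}\,y^iz^k\,\big(d\,c_1x^{\tau_1}/s^2\big)^q\, .
\]
This is nonzero for $q=0$, and for all $q$ if $d\ne0$. Lemma~\ref{Lem2} gives both density statements.

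If $d=0$, then $\supp G\subset[0,\tau_1]$. For $t>\tau_1$ all the step functions in Eq.~(\ref{Eqg}) equal $1$, and the resulting series converges to an entire function. The response ${\bf H}(t)$ is also analytic for $t>\tau_1$, and so is $T$.
\epf

\subsection{Delay detection}

Without feedback, every spectral density of the system~(\ref{EqBiv}) is a finite sum of rational functions multiplied by exponentials. The correlation functions then have finitely many cusps. The dense set in Theorem~\ref{Th4}(a) is therefore created by the conditioning on the whole past of the target. It cannot appear in any rational approximant of the kind used in Ref.~\cite{RTM2018}, whose time-domain response is analytic for $t>0$.

A cusp of the TE is consequently no evidence of a coupling with that delay, nor of a chain of couplings. Two exact signatures survive, however. Under the hypotheses of Theorem~\ref{Th4}(a), the longest delay is the horizon at which $T$ passes from nowhere smooth to analytic. And for any $\rho\ne0$, Eqs.~(\ref{Eqg}) and~(\ref{EqJump}) show that the true delays are precisely the first-order cusps of $g$. The ghost delay $i\tau_1-k\tau_2\in(0,\tau_1)$ of Theorem~\ref{Th4} is a cusp of $g$ of order $i+k\ge2$. Since $g$ has only finitely many cusps of each order, one should expect at most the first few ghosts to be visible in data.

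\section{Summary}
\label{Sec:Sum}

Do the cusps of the transfer entropy mark the delays of a system? For stable linear networks with discrete delays, we have shown that there are only two possibilities. Either the spectrum of the target splits and the TE is piecewise analytic, or there are cusps at horizons far shorter than any actual delay. For the bivariate model~(\ref{EqBiv}) we have decided between the two cases for all stable parameter values. Theorems~\ref{Th2} and~\ref{Th4} give conditions under which the TE is nowhere smooth on a whole interval.

These two density theorems each omit a countable set of noise parameters, whereas Theorems~\ref{Th1} and~\ref{Th3} have no exceptions. We have not proved that the cusps are dense in some interval whenever $N$ fails to split, and this remains open.

\appendix

\section{A gap theorem for quotients of trigonometric polynomials}

The notation of this appendix is independent of the main text, except in the proof of Lemma~\ref{Lem3}. Let $\lambda({\bf k})={\bf k}\cdot{\boldsymbol\omega}$ for ${\bf k}\in\mathbb Z^r$, where $\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb Q$. The {\it spectrum} of $u:\mathbb Z^r\to\mathbb C$ is the set $\{\lambda({\bf k}):u({\bf k})\ne0\}$.

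Let ${\cal E}_m(u)$ be the linear span of the functions ${\bf k}\mapsto q({\bf k})u({\bf k}+{\bf l})$, where $q$ is a polynomial of degree at most $m$ and $\|{\bf l}\|_\infty\le m$. Following Refs.~\cite{B1972,Z1990}, we call $u$ {\it holonomic} if
\begin{align}
\label{EqHol}
\dim{\cal E}_m(u)\le Cm^r\qquad(m\ge1)
\end{align}
for some constant $C$. This property does not depend on the origin or the basis of the lattice.

The Fourier coefficients of a quotient $P_1/P_2$ of Laurent polynomials in $x_1,\dots,x_r$ are holonomic if $P_2$ has no zero on the unit torus. Indeed, shifts correspond to multiplication by monomials, and multiplication by $k_i$ corresponds to $x_i\partial/\partial x_i$. Every element of ${\cal E}_m$ thus corresponds to a function $P_3/P_2^{m+1}$, where the exponents of $P_3$ lie in a fixed cube of side $O(m)$.

\begin{theorem}
\label{ThGap}
The spectrum of a holonomic function is either locally finite or dense in $\mathbb R$.
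\end{theorem}

The first step below is a standard closure property. The second is in line with the special role of rational hyperplanes for holonomic difference equations~\cite{LS1991}.

\medskip
\pf
{\it Step 1: restriction.} Let $v({\bf k}')=u({\bf k}',0)$. For $0\le i\le m$, let $\chi_i$ be the polynomial of degree $m$ that equals $1$ at $i$ and $0$ at the other points of $\{0,\dots,m\}$. If $\deg q\le m$ and $\|{\bf l}'\|_\infty\le m$, the function
\[
\chi_i(k_r)\,q({\bf k}')\,u({\bf k}'+{\bf l}',k_r-i)
\]
belongs to ${\cal E}_{2m}(u)$. It equals $q({\bf k}')v({\bf k}'+{\bf l}')$ on the hyperplane $k_r=i$ and vanishes on the other hyperplanes $k_r\in\{0,\dots,m\}$. Hence $(m+1)\dim{\cal E}_m(v)\le\dim{\cal E}_{2m}(u)$, and $v$ is holonomic. By iteration, so is the restriction of $u$ to any affine subspace spanned by lattice points.

\medskip
{\it Step 2: reduction to an affine subspace.} Assume from now on that the spectrum is not locally finite. For a bounded interval $I$, let $Z(I)\subset\mathbb C^r$ be the Zariski closure of
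\[
\{{\bf k}\in\mathbb Z^r:\ u({\bf k})\ne0,\ \lambda({\bf k})\in I\}\, .
\]
Let $d\ge1$ be the largest dimension of the $Z(I)$, attained for $I_0=[-a,a]$. Let $Y$ be an irreducible component of $Z(I_0)$ of dimension $d$. The set $Y_0$ of lattice points of $Y$ with $u\ne0$ and $\lambda\in I_0$ is Zariski dense in $Y$.

Let $\gamma$ be the rank of the group $\Gamma=\{{\bf l}\in\mathbb Z^r:Y+{\bf l}=Y\}$. The variety $Y$ is invariant under the complex span of $\Gamma$. So $\gamma\le d$, and if $\gamma=d$ then $Y$ is an affine subspace spanned by lattice points. We now show that $\gamma=d$.

Fix $w>0$. Since $d$ is maximal, $Y$ is also a component of $Z([-a-2w,a+2w])$. Choose a polynomial $q_w$ that vanishes on the other components but not identically on $Y$, and put $u^*=q_wu$. Then $u^*({\bf k})=0$ whenever $|\lambda({\bf k})|\le a+2w$ and ${\bf k}\notin Y$.

Take lattice vectors ${\bf l}_1,\dots,{\bf l}_J$, distinct modulo $\Gamma$, with $\|{\bf l}_i\|_\infty\le m$ and $|\lambda({\bf l}_i)|\le w$. Suppose that
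\[
\sum_iq_i({\bf k})\,u^*({\bf k}+{\bf l}_i)=0\qquad\mbox{for all }{\bf k}\, ,
\]
with polynomials $q_i$. Consider the points ${\bf k}\in Y_0-{\bf l}_i$ that lie on no other translate $Y-{\bf l}_j$ and satisfy $q_w({\bf k}+{\bf l}_i)\ne0$. They are Zariski dense in $Y-{\bf l}_i$. At such a point, $u^*({\bf k}+{\bf l}_i)\neq0$, while $u^*({\bf k}+{\bf l}_j)=0$ for $j\ne i$. Hence $q_i$ vanishes on $Y-{\bf l}_i$.

On a variety of dimension $d$, the polynomials of degree at most $m$ span a space of dimension at least $m^d/d!$. For $m\ge\deg q_w$ we therefore obtain
\begin{align}
\label{EqCount}
J\,\frac{m^d}{d!}\le\dim{\cal E}_{2m}(u)\le C(2m)^r\, .
\end{align}

Suppose that $\gamma=0$. Choose the first $r-1$ coordinates of ${\bf l}$ freely in $[-cm,cm]$, with $c>0$ small and depending only on ${\boldsymbol\omega}$. There remain at least $\lfloor2w/|\omega_r|\rfloor$ choices of the last coordinate with $|\lambda({\bf l})|\le w$, and they lie in $[-m,m]$ once $m$ is large. For $w\ge|\omega_r|$ and large $m$ we may thus take $J\ge c'wm^{r-1}$, with $c'>0$ independent of $w$. Since $d\ge1$, this contradicts Eq.~(\ref{EqCount}) when $w$ is large.

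So $\Gamma$ contains some ${\bf l}_0\ne0$. Take $w=|\lambda({\bf l}_0)|$. Any lattice vector can be brought into the region $|\lambda|\le w$ by adding a multiple of ${\bf l}_0$, and its norm grows at most by a constant factor. We may therefore take $J\ge c''m^{r-\gamma}$ for large $m$, and Eq.~(\ref{EqCount}) gives $d\le\gamma$.

Thus $Y$ is an affine subspace spanned by lattice points. Moreover $d\ge2$, because a lattice line has only finitely many points with $\lambda\in I_0$. By Step 1 we may restrict $u$ to $Y$. After a shift of the origin, which only translates the spectrum, we may assume that $r\ge2$ and $Z(I_0)=\mathbb C^r$ for some compact interval $I_0$.

\medskip
{\it Step 3: absence of gaps.} Let $K$ be the set of real $t$ such that $Z(I)=\mathbb C^r$ for every bounded open interval $I$ containing $t$. This set is closed. It is not empty, since otherwise compactness would cover $Z(I_0)$ by finitely many proper algebraic subsets. It suffices to show that $K=\mathbb R$.

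If not, some $t_0\in K$ is an endpoint of an interval of the complement. Changing the sign of ${\boldsymbol\omega}$ if needed, we may assume that $(t_0,t_0+\delta)\cap K=\emptyset$. Since $r\ge2$, the group $\lambda(\mathbb Z^r)$ is dense in $\mathbb R$. For any $J$ there are therefore lattice vectors with
\[
0<\lambda({\bf l}_1)<\dots<\lambda({\bf l}_J)<\delta\, .
\]

Suppose that $\sum_jq_j({\bf k})u({\bf k}+{\bf l}_j)=0$ for all ${\bf k}$, and let $i$ be the first index with $q_i\ne0$. Consider the ${\bf k}$ for which $\lambda({\bf k}+{\bf l}_i)$ lies in a small neighborhood of $t_0$. For $j>i$, the value $\lambda({\bf k}+{\bf l}_j)$ then lies in a small neighborhood of a point outside $K$. So all the later terms vanish outside a proper algebraic subset. On the other hand, $u({\bf k}+{\bf l}_i)\ne0$ on a Zariski dense set of these ${\bf k}$, because $t_0\in K$. This forces $q_i=0$, a contradiction.

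The $J$ shifts of $u$ are thus linearly independent over the polynomials, and $\dim{\cal E}_m(u)\ge Jm^r/r!$ for large $m$. Since $J$ is arbitrary, this contradicts Eq.~(\ref{EqHol}).
\epf

By Kronecker's theorem, a trigonometric polynomial that is bounded away from zero on the real line has no zero on the associated torus. Theorem~\ref{ThGap} therefore applies to every quotient of trigonometric polynomials with such a denominator.

\medskip
\noindent{\it Proof of Lemma~\ref{Lem3}.}
Choose a basis of $\Lambda$ and put $F=F_1/F_2$. The nonzero coefficients $F_\lambda(s)$ are countably many analytic functions on a common region $|s|>R$. We can therefore fix an arbitrarily large $s$ at which none of them vanishes. For large $s$, the Laurent polynomial $F_2$ has no zero on the unit torus, and the numbers $F_\lambda(s)$ are the Fourier coefficients of $F_1/F_2$. They form a holonomic function with spectrum $\supp F$, and Theorem~\ref{ThGap} applies.
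\epf

\end{document}
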